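\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,url}

\newcommand{\m}{\mathbf{m}}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\newcommand{\Pp}{\ensuremath{\mathsf{P}}}
\newcommand{\T}{\ensuremath{\mathsf{T}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cat}{\mathcal{L}}
\newcommand{\Ra}{\mathrm{I}}
\newcommand{\Rb}{\mathrm{II}}
\newcommand{\eps}{\epsilon}
\newcommand{\refeqn}[1]{(\ref{eq:#1})}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf Hybrid Attitude Observer on SO(3) without Data Association:\\ Two Modes Suffice When Unlabeled Lines Determine the Attitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies attitude and gyro bias estimation when it is not known which reference object produced which measurement. A sensor reports $p$ lines of sight to an unknown subset of a known finite catalog, without labels, signs or false detections. Such data determine the attitude exactly when no nontrivial rotation carries $p$ catalog lines into the catalog. For almost every catalog, this means $p\geq3$. Under this condition, we construct two polynomials on the sphere and a complementary filter that sums one of them over the detections, switching between the two by hysteresis. The filter is globally asymptotically stable for bounded angular velocity, constant bias, and a visible subset that changes with a sufficient average dwell time. It forms no association, and a single mode never suffices. For a fixed subset and a known bias, the polynomials and gains can be chosen such that every error trajectory stays arbitrarily close to an exponential decay along a shortest rotation. The construction uses generic choices, and it gives no bound on the degree of the polynomials.
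\end{abstract}

\section{Introduction}

The complementary filter~\cite{Mahony08} estimates the attitude of a rigid body by descending an error function on the special orthogonal group. The topology of the group limits it to almost global stability~\cite{Bhat00}. In attitude control, this limit was removed by switching within a synergistic family of error functions~\cite{Mayhew13,Lee15}. Wu, Kaufman and Lee~\cite{Wu15} brought the idea to estimation, with one nominal mode and two modes that expel the estimate from the undesired equilibria. Global exponential stability was obtained afterwards in~\cite{Berkane17}, and more recent work reduces the sensing to a single moving vector or to a few scalars~\cite{Yi22,Melis26a,Melis26b}.

All of these observers compare each measurement with \textit{its own} reference direction. This is harmless for an accelerometer and a magnetometer. But a camera that sees a few out of many identical objects, such as stars, does not know which objects they are. They are easily identified once the attitude is roughly known, so the labels are missing in the very situation for which a global observer is designed. The global part of the task is then left to a separate algorithm, such as star pattern recognition~\cite{Mortari04} or branch and bound~\cite{Yang16}.

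There are two common ways to avoid data association. One compares moments or equivariant features of the whole observed set with those of a model~\cite{Zhu21,Bhatta26}. This can be global, but the moments of a small unknown subset do not match those of the catalog. The other stores the catalog as a single scalar field, and minimizes the sum of this field over the transformed detections. Distance transforms~\cite{Fitzgibbon03} and kernel correlation~\cite{Tsin04,Clark21} have this additive form. It accepts any subset of the catalog, and it fits the structure of the complementary filter. However, these methods are local, as false partial matches create numerous spurious optima~\cite[Sec.~10]{Clark21}.

One step of~\cite{Wu15} suggests that an additive observer might nevertheless be global. There, the measurements are compressed into the matrix $K_B=\sum_i k_iv_i^B{v_i^B}^\T$ before any switching takes place. With equal weights, this matrix depends neither on the order of the measurements nor on their signs. It cannot determine the attitude by itself, since the signs of its eigenvectors are undetermined. We ask whether sums of higher degree can do so within the same observer structure.

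The main result is that they can, whenever the measurements determine the attitude at all. We assume a known finite catalog of lines and no false detections. If no nontrivial rotation carries $p$ catalog lines into the catalog, then one pair of polynomial fields yields synergistic error functions for all of the $p$-element subsets simultaneously (Proposition~\ref{prop:exist}). For almost every catalog, of any size, three detections are enough. The resulting observer is globally asymptotically stable under bounded angular velocity, an unknown constant bias, and an average dwell time condition on the visible subset (Proposition~\ref{prop:stab}). Its state is that of the complementary filter and one bit. Neither the number of detections nor the number of modes can be reduced. Moreover, the observer does not search. For a fixed subset and a known bias, it can be designed to turn toward the true attitude along an almost shortest rotation, at a prescribed rate, from every initial estimate (Proposition~\ref{prop:fast}). To the best of our knowledge, no global guarantee of this kind has been available for additive error functions without labels.

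The switching logic is that of~\cite{Mayhew13}, and the use of an expelling mode with a constant offset is from~\cite{Lee15,Wu15}. The design of a field whose sum over a rigid body has prescribed equilibria also has a precedent in planar part feeding~\cite{Bohringer00}. The contribution here is the construction of the two fields. Its difficulty is that a function of two variables has to shape many functions of three variables. A valley made to guide one group of detections also attracts false groups, and with three detections, this cannot in general be removed by a small perturbation. We show that these false matches can be raised without changing the height of any true valley.

The problem is formulated in Section II. Section III describes the smooth additive filter and its limits, and Section IV presents the hybrid observer. The main proofs are in the appendix.

\section{Problem Formulation}

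Let $R\in\SO$ be the rotation from the body-fixed frame to the inertial frame. It evolves by
\begin{align}
\dot R=R\hat\Omega=\hat\omega R,\label{eq:kin}
\end{align}
where $\hat xy=x\times y$, and $\vee$ denotes the inverse of the hat map. The angular velocity is measurable, with $\|\Omega\|\leq B_\Omega$. The rotation angle of $Q\in\SO$ is $\theta(Q)\in[0,\pi]$, and distances on $\SO$ are measured by $d(Q,Q')=\theta(Q^\T Q')$. The gradient $\nabla F(Q)\in\Re^3$ of a function on $\SO$ is defined by $\frac{d}{d\tau}\big|_{0}F(Q\exp(\tau\hat x))=x\cdot\nabla F(Q)$.

A \textit{line} is a unit vector taken up to sign, and $\Pp=\Sph^2/\{\pm1\}$ is the set of lines. The \textit{catalog} $\Cat=\{v_1,\ldots,v_n\}\subset\Pp$ consists of $n\geq3$ distinct known lines, fixed in the inertial frame. For a given $p\leq n$, a \textit{view} is a subset $S\subset\Cat$ with $p$ elements. The measurements are
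\begin{align}
Y=\{R^\T v\,|\,v\in S\}\subset\Pp,\qquad \Omega_y=\Omega+\gamma,\label{eq:meas}
\end{align}
where the set $Y$ is unordered. Both the view $S$ and the constant bias $\gamma\in\Re^3$ are unknown. The view is piecewise constant in time, and it has an average dwell time $\tau>0$~\cite{Hespanha99}: for some $N_0$ and all $t'\geq t$,
\begin{align}
\#\{\text{changes of $S$ in }[t,t']\}\leq N_0+(t'-t)/\tau.\label{eq:adt}
\end{align}
The observer is not told when the view changes.

Define the \textit{overlap number} of the catalog as
\begin{align}
\kappa=\max_{A\in\SO,\;A\neq I}|A\Cat\cap\Cat|.
\end{align}
A half turn about the common normal of two lines fixes both of them, and therefore $\kappa\geq2$.

\begin{prop}\label{prop:id}
(i) If $p\leq\kappa$, no estimator based on \refeqn{meas} converges to $R$ for every initial attitude and every constant view.

(ii) Suppose that any three catalog lines are linearly independent, and that the numbers $|v_i\cdot v_j|$, $i<j$, are distinct and nonzero. Then $\kappa=2$.
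\end{prop}

\begin{proof}
(i) Choose $A\neq I$ and a view $S$ such that $AS$ is also a view. The pairs $(R(t),S)$ and $(AR(t),AS)$ produce the same measurements, and their attitudes remain $\theta(A)$ apart.

(ii) Suppose that $A$ maps three catalog lines into $\Cat$. As it preserves $|v_i\cdot v_j|$, it maps each pair of them to itself, and hence each line to itself. The three lines are eigenvectors with eigenvalues $\pm1$. These eigenvalues agree since no two lines are orthogonal. The lines span $\Re^3$ and $\det A=1$, so $A=I$.
\end{proof}

The hypotheses of (ii) hold for almost every catalog. For example, the three references in the simulation of~\cite{Wu15} are independent, and their squared cosines are $625/3333$, $1/165$ and $1/505$. If a sensor does report signs, they may be discarded. When $\kappa=2$ this costs no additional detection, because two unlabeled directions are always interchanged by a half turn.

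\section{Smooth Attitude Observer without Labels}

\subsection{Fields and Error Variables}

A \textit{field} is a smooth function on $\Pp$, or equivalently an even function on $\Sph^2$. It is \textit{polynomial} if it is the restriction of an even polynomial. Its gradient on the sphere is denoted by $\nabla f$. For an attitude estimate $\bar R\in\SO$, a field defines the error function and the innovation
\begin{align}
\Psi=\sum_{y\in Y}f(\bar Ry),\quad e=\sum_{y\in Y}\big(\bar R^\T\nabla f(\bar Ry)\big)\times y.\label{eq:inn}
\end{align}
Every detection is processed by the same rule, independently of the others, and neither sum depends on order or signs.

Let $\bar\gamma$ be the bias estimate, and define the errors
\begin{align*}
Q=\bar RR^\T,\qquad\tilde\gamma=\gamma-\bar\gamma,\qquad\xi=R\tilde\gamma.
\end{align*}
Then $\Psi=\Psi^S_f(Q)$ and $Re=-\nabla\Psi_f^S(Q)$, where
\begin{gather}
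\Psi^S_f(Q)=\sum_{v\in S}f(Qv),\\
\nabla\Psi^S_f(Q)=\sum_{v\in S}v\times Q^\T\nabla f(Qv).\label{eq:grad}
\end{gather}

\subsection{Complementary Filter}

For positive gains $k$ and $k_\gamma$, consider
\begin{align}
\dot{\bar R}=\bar R[\Omega_y-\bar\gamma+ke]^\wedge,\qquad\dot{\bar\gamma}=-k_\gamma e.\label{eq:cf}
\end{align}
The filter of~\cite{Mahony08} has this form, except that the $i$-th measurement has its own function $k_i(1-v_i\cdot x)$, which is where labels enter. From \refeqn{kin}, the errors satisfy
\begin{align}
\dot Q=Q(\xi-k\nabla\Psi)^\wedge,\qquad\dot\xi=\omega\times\xi-k_\gamma\nabla\Psi.\label{eq:err}
\end{align}

Two limits follow. First, $\Psi^S_f$ has a critical point $Q\neq I$, at its maximum or its minimum, and $(Q,0)$ is then an equilibrium of \refeqn{err}. No single field is therefore global. Second, quadratic fields depend on $Y$ only through $\sum_y yy^\T=R^\T KR$, where $K=\sum_{v\in S}vv^\T$. This is unchanged when $R$ is replaced by $AR$, for a half turn $A$ about an eigenvector of $K$. Hence no number of quadratic modes is sufficient.

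\section{Global Attitude Observer without Labels}

\subsection{Nominal and Expelling Error Functions}

We use a nominal mode $\Ra$ and an expelling mode $\Rb$, with fields $f_\Ra$ and $f_\Rb$. For $\m\in\{\Ra,\Rb\}$, let $\m'$ be the other mode, and let $\Psi_\m$ and $e_\m$ be given by \refeqn{inn} with $f=f_\m$. We write $\Psi^S_\m$ to show the view. Following~\cite{Mayhew13}, the pair is called \textit{synergistic} if, for every view $S$,
\begin{itemize}
\item[(S1)] $\Psi^S_\Ra\geq0$ vanishes exactly at $Q=I$, and its Hessian there is positive-definite;
\item[(S2)] $\Psi^S_\m>\Psi^S_{\m'}+1$ at every critical point of $\Psi^S_\m$, except for $Q=I$ in the mode $\Ra$.
\end{itemize}
The gap is normalized to one by scaling the fields. Applying (S2) at the minimum of $\Psi^S_\Rb$ shows that
\begin{align}
\Psi^S_\Rb>1\quad\text{on }\SO.\label{eq:pos}
\end{align}

\begin{prop}\label{prop:exist}
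For every catalog and every $p$ with $\kappa<p\leq n$, there is a synergistic pair of polynomial fields.
\end{prop}

\begin{proof}
See Appendix A.
\end{proof}

The nominal field vanishes on the catalog, and it has many undesired critical points, including local minima. Each of them is joined to a neighborhood of $I$ by a nearly geodesic loop. As a view is rotated along such a loop, its lines draw $p$ tracks on $\Pp$. The expelling field has a narrow groove along every track, and the heights of the grooves add up to a slope toward $I$. A view may also fit into the grooves at a wrong attitude, with its lines on unrelated tracks. Each such fit is penalized by raising one groove locally, and lowering a companion groove by the same amount. The central step, Lemma~\ref{lem:ghost}, shows that the lowered point belongs to no wrong fit.

\subsection{Hybrid Attitude Observer}

For positive gains $k_\Ra,k_\Rb,k_\gamma$, the observer is the hybrid system~\cite{Goebel09} that flows by
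\begin{gather}
\dot{\bar R}=\bar R[\Omega_y-\bar\gamma+k_\m e_\m]^\wedge,\quad\dot{\bar\gamma}=-k_\gamma e_\m\label{eq:flow}
\end{gather}
when $\Psi_\m\leq\Psi_{\m'}+1$, and jumps by
\begin{gather}
\m^+=\m'\quad\text{when}\quad\Psi_\m\geq\Psi_{\m'}+1.\label{eq:jump}
\end{gather}
The estimates are continuous in time, and $\bar R$ stays on $\SO$. If the fields have degree at most $2d$, then $\Psi_\m$ and $e_\m$ are linear in the tensor $\sum_{y\in Y}y^{\otimes2d}$, which takes the place of the matrix $K_B$ of~\cite{Wu15}. Let
\begin{align*}
V=\Psi_\m+\frac{1}{2k_\gamma}\|\tilde\gamma\|^2,
\end{align*}
and denote its initial value by $V_0$.

\begin{prop}\label{prop:stab}
Consider \refeqn{flow} and \refeqn{jump} with a synergistic pair, positive gains and $\|\Omega\|\leq B_\Omega$. There are $\alpha,\tau_*>0$ such that the following hold under \refeqn{adt} with $\tau\geq\tau_*$.

(i) Every maximal solution exists for all $t\geq0$, has finitely many mode jumps, and satisfies
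\begin{align}
\theta(Q)^2+\|\tilde\gamma\|^2\leq CV_0e^{2V_0}e^{-\alpha t},\label{eq:bound}
\end{align}
where $C$ is independent of the initial state. In particular, $(\bar R,\bar\gamma,\m)=(R,\gamma,\Ra)$ is globally asymptotically stable.

(ii) For each bound on $V_0$ there are $\nu_*,C_*>0$ such that, if the gyro and each reported line have errors of size at most $\nu\leq\nu_*$, then $\limsup_{t\to\infty}(\theta(Q)+\|\tilde\gamma\|)\leq C_*\nu$.

For the gains $(\sigma k_\Ra,\sigma k_\Rb,\sigma^2k_\gamma)$ with $\sigma\geq1$, the constants $(\alpha,\tau_*)$ may be replaced by $(\sigma\alpha,\tau_*/\sigma)$. Thus any $\tau>0$ can be accommodated.
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

Together, Propositions \ref{prop:id}--\ref{prop:stab} show that whenever any estimator recovers the attitude from \refeqn{meas}, an additive complementary filter with two modes does so globally. The next result concerns the transient, whose slowness near $180^\circ$ motivated~\cite{Wu15}. With labels, one could reconstruct $Q$ and descend $\frac12\theta(Q)^2$, so that the error decays exponentially about a fixed axis. This behavior can be approached without labels.

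\begin{prop}\label{prop:fast}
Let $\kappa<p\leq n$ and $\eps_0>0$. There are a synergistic pair of polynomial fields and a constant $\varrho$ with the following property. Suppose that the view is constant, that the bias is known ($\bar\gamma=\gamma$, $k_\gamma=0$), and that $k_\Ra\geq\varrho k_\Rb>0$. Then every solution has at most three jumps, and it admits a unit vector $u$ such that
\begin{align}
d\big(Q(t),\,\exp(e^{-k_\Rb t}\theta_0\hat u)\big)\leq\eps_0\quad\text{for all }t\geq0,\label{eq:shadow}
\end{align}
where $\theta_0=\theta(Q(0))$.
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

In particular, $|\theta(Q(t))-e^{-k_\Rb t}\theta_0|\leq\eps_0$ for every view and every initial estimate. Up to $\eps_0$, the error neither stalls nor increases.

\section{Conclusions}

For a known catalog and no false detections, the switching that removes the topological obstruction on $\SO$ can also remove the need for data association. Two additive error functions are sufficient whenever the unlabeled lines determine the attitude, which generically takes three detections.

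These are existence results. The fields obtained here may be very steep, we have not bounded their degree or the noise margin $\nu_*$, and no numerical study is reported. Such bounds, and a treatment of false detections, are needed before the observer could compete with star identification in practice. We also leave open whether a single field can always achieve almost global stability.

\appendix[]

\subsection{Proof for Proposition \ref{prop:exist}}

Fix $0<\eps\leq0.1$. A \textit{placement} is a set $QS\subset\Pp$, where $Q\in\SO$ and $S$ is a view. Since $p>\kappa\geq2$, we have $p\geq3$, a placement determines both $Q$ and $S$, and $QS\subset\Cat$ only if $Q=I$. The following standard facts are used.

(T1) Polynomial fields are $C^2$-dense among fields. Values and gradients at $r$ distinct lines $x_j$ can be interpolated with degree $2r$, using the functions $(a_j\cdot x)(x_j\cdot x)\prod_{i\neq j}(1-(x_i\cdot x)^2)$, $a_j\in\Re^3$. The interpolant is $C^2$-small if the data are small and the lines stay separated.

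(T2) Let $F(x,q)\in\Re^j$ be smooth, with $x$ in a manifold and $q$ in a finite-dimensional space. If $\partial F/\partial q$ is onto everywhere, then zero is a regular value of $F(\cdot,q)$ for almost every $q$. If its rank exceeds the dimension of the manifold everywhere, then $F(\cdot,q)$ has no zero for almost every $q$. The first claim is parametric transversality~\cite{Golubitsky73}, and the second follows by applying it locally to suitable components of $F$.

(T3) Let $N$ be a finite disjoint union of circles, and let $\Sigma\subset\SO^r$ be a submanifold of dimension less than $2r$. For a residual set of smooth maps $\Gamma:N\to\SO$, there are no distinct $s_1,\ldots,s_r$ with $(\Gamma(s_1),\ldots,\Gamma(s_r))\in\Sigma$. This is multijet transversality~\cite[Thm.~II.4.13]{Golubitsky73}, as $\Sigma$ has codimension greater than $r$.

\paragraph{Short Nominal Trajectories}

A field is \textit{admissible} if it is nonnegative, vanishes exactly on $\Cat$, and has a positive-definite Hessian there. An example is $f_*(x)=\prod_{v\in\Cat}(1-(v\cdot x)^2)$. An admissible field satisfies (S1), since $z\times v$ cannot vanish for two distinct lines unless $z=0$. Admissibility is preserved by $C^2$-small perturbations whose values and gradients vanish on $\Cat$. The bound in the next lemma is needed only for Proposition~\ref{prop:fast}.

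\begin{lem}\label{lem:short}
There is a $C^1$-open set $\mathcal{O}$ of fields, containing an admissible field and invariant under positive scaling, such that for $f\in\mathcal O$ and any view $S$, every trajectory of $\dot Q=-Q(\nabla\Psi^S_f)^\wedge$ has diameter at most $\eps$.
\end{lem}

\begin{proof}
If $Q\neq Q'$, then $Qv\neq Q'v$ in $\Pp$ for some $v\in S$. By compactness, there are finitely many fields $w_l$ such that, for any view $S$ and any $Q,Q'$ with $d(Q,Q')\geq\eps/5$,
\begin{align}
w_l(Qv)<-1,\quad w_l(Q'v)>1\label{eq:sep}
\end{align}
for some $l$ and $v\in S$. This persists under small perturbations. For $i=(l,v)$ with $v\in S$, let $y_i(Q)=w_l(Qv)$. By (T1), the values of any four $y_i$ can be varied independently by perturbing the $w_l$. By (T2), we may therefore assume that the $y_i$ vanishing at any one point have independent gradients, and also that no $w_l$ has a zero on $\Cat$. By compactness, there are $\rho_0\in(0,1)$ and $\sigma_0>0$ such that $|w_l|>\rho_0$ on $\Cat$, at most three of the $y_i$ satisfy $|y_i|\leq\rho_0$ at any point, and the matrix of their gradients has singular values at least $\sigma_0$.

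Let $\phi(y)=\cos^2(\pi y/2)$ for $|y|\leq1$, and $\phi(y)=0$ otherwise. This function is $C^1$, with $(\phi')^2=\pi^2\phi(1-\phi)$. For $0<\rho\leq\rho_0$, define $f^0=\sum_l\phi(w_l/\rho)$, $\phi_i=\phi(y_i/\rho)$, and
\begin{align*}
F=\Psi^S_{f^0}=\sum_i\phi_i\in[0,3],\qquad D=\sum_i\phi_i(1-\phi_i).
\end{align*}
For a constant $C_1$ independent of $\rho$ and $S$,
\begin{gather*}
\|\nabla F\|\geq\pi\sigma_0\sqrt D/\rho,\qquad\|\nabla D\|\leq C_1\|\nabla F\|,\\
\mathrm{dist}(F,\{0,1,2,3\})\leq2D.
\end{gather*}
On a connected set where $D<1/4$, no $\phi_i$ equals $1/2$. By \refeqn{sep}, such a set has diameter at most $\eps/5$.

Fix $\beta>0$ with $\beta(1+12C_1)<1/4$. Then choose $\rho$ so small that $g_*=\pi\sigma_0\sqrt\beta/(2\rho)\geq20/\eps$. Let $\mathcal O$ consist of the positive multiples of the fields $f$ for which $\Psi=\Psi_f^S$ satisfies $|\Psi-F|<\beta$ and $\|\nabla\Psi-\nabla F\|<g_*$ for every view. As $f^0\geq0$ vanishes near $\Cat$, mollifying it and adding a small multiple of $f_*$ gives an admissible member.

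Scaling does not change the image of a trajectory, so consider $f$ satisfying these inequalities. Where $D\geq\beta$, we have $\|\nabla\Psi\|\geq\frac12\|\nabla F\|\geq g_*$, and hence $|\dot D|\leq2C_1|\dot\Psi|$. Since $\Psi$ decreases by less than $4$ in total, the length traveled in this region is at most $4/g_*\leq\eps/5$.

Every other time belongs to one of the four sets
\begin{align*}
T_j=\{t\,|\,D\leq\beta,\ |F-j|\leq2\beta\},\quad j=0,\ldots,3.
\end{align*}
Between two times of $T_j$, the function $\Psi$ decreases by at most $6\beta$, so $D\leq\beta+12C_1\beta<1/4$ throughout. The part of the trajectory over the convex hull of $T_j$ thus has diameter at most $\eps/5$. Adding the five contributions proves the lemma.
\end{proof}

\paragraph{Critical Points of the Nominal Mode}

Call $(Q,S)$ \textit{undesired} for $f$ if $Q\neq I$ is a critical point of $\Psi^S_f$.

\begin{lem}\label{lem:morse}
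There is an admissible $f\in\mathcal O$ whose undesired pairs $(P_a,S_a)$ are nondegenerate and finite in number, and whose placements $P_aS_a$ are disjoint from each other and from $\Cat$.
\end{lem}

\begin{proof}
Add $f_*q$ to an admissible member of $\mathcal O$, where $q$ is a small even polynomial of degree at most $4p$. By (T1), this varies $\nabla f$ freely at any $2p$ lines outside $\Cat$. From \refeqn{grad}, $Q\nabla\Psi^S_f=\sum_{x\in QS}x\times\nabla f(x)$. The variation at one line $x$ spans the plane $x^\perp$, and the variations at two lines span $\Re^3$. We apply (T2) three times.

The rotations $Q\neq I$ for which $QS$ meets $\Cat$ lie on finitely many curves. As $QS\not\subset\Cat$, the gradient has rank at least two in $q$. For almost every $q$, none of these rotations is critical.

Where $QS$ misses $\Cat$, the rank is three, and so the critical points are nondegenerate for almost every $q$. As $I$ is nondegenerate too, they are finite in number.

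Finally, the pairs of distinct placements that miss $\Cat$ and share a line form finitely many manifolds of dimension four. The second placement has a line outside the first, so the two gradients together have rank at least five in $q$. For almost every $q$, they do not vanish simultaneously.
\end{proof}

Scale $f$ such that, for every view,
\begin{align}
\Psi^S_f>10\ \text{ at undesired pairs and where }\theta\geq\eps.\label{eq:ten}
\end{align}

\paragraph{Expelling Loops}

Write $P_a=\exp(\theta_a\hat u_a)$, with $\|u_a\|=1$ and $\theta_a\in(0,\pi]$. For each $a$ we choose a smooth loop $\Gamma:N_a\to\SO$, where $N_a=\Re/\ell_a\mathbb Z$ is parameterized by arc length $s\in[-\ell_a/2,\ell_a/2]$. Let $N$ be the disjoint union of the $N_a$, and let $u(s)=(\Gamma^\T\Gamma')^\vee$. The curves $s\mapsto\Gamma(s)v$, for $s\in N_a$ and $v\in S_a$, are called \textit{tracks}.

Degrees of freedom will be counted by transcendence degree over the subfield $\mathbb K\subset\Re$ generated by the coordinates of the unit vectors $v_1,\ldots,v_n$. We abbreviate this as the \textit{degree}. The loops can be taken arbitrarily close to $s\mapsto\exp(s\hat u_a)$, with the following properties.
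\begin{itemize}
\item[(L1)] Each track is an embedded circle in $\Pp$. For $s\in N_a$ and distinct $v,v'\in S_a$, the vectors $u(s),v,v'$ are linearly independent.
\item[(L2)] For every $r$ and all distinct $s_1,\ldots,s_r\in N$, the entries of $\Gamma(s_1),\ldots,\Gamma(s_r)$ have degree at least $2r$.
\end{itemize}

Indeed, (L1) holds for $\exp(s\hat u)$ if $u$ is neither orthogonal to a catalog line nor coplanar with two of them, and it is a $C^1$-open condition. A point of $\SO^r$ with degree less than $2r$ lies in an algebraic set defined over $\mathbb K$ of dimension less than $2r$. There are countably many such sets, and each is a finite union of submanifolds of dimension less than $2r$~\cite[Ch.~2]{Bochnak98}. By (T3), the property (L2) is residual, and hence dense. Both properties survive reparameterization by arc length.

Choose $|s_a|<\ell_a/2$ such that $P'_a=\Gamma(s_a)$ is close to $P_a$. By Lemma~\ref{lem:morse} and (T1), there is a polynomial field $f_\Ra$ whose value and gradient vanish on $\Cat$, such that
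\begin{align*}
\nabla f_\Ra(P_a'v)=P_a'P_a^\T\nabla f(P_av),\qquad v\in S_a.
\end{align*}
By taking the loops close enough, $f_\Ra$ is as $C^2$-close to $f$ as we wish. It is then admissible, belongs to $\mathcal O$, and satisfies \refeqn{ten}. By \refeqn{grad}, each $(P'_a,S_a)$ is undesired for $f_\Ra$, and by nondegeneracy there are no other undesired pairs. We may also assume that, on each $N_a$,
\begin{gather}
|\ell_a-2\pi|\leq\eps,\qquad d(\Gamma(s),\exp(s\hat u_a))\leq\eps,\label{eq:close}\\
\Psi_\Ra^{S_a}(\Gamma(0))<1/2.\label{eq:half}
\end{gather}
The nominal field is now fixed.

\paragraph{False Fits}

For $s\in N_a$, let $X_s=\Gamma(s)S_a$. A line is \textit{simple} if it lies in $X_s$ for exactly one $s\in N$. A \textit{ghost} is a placement that is contained in the union of the tracks, but is not one of the $X_s$.

\begin{lem}\label{lem:ghost}
(i) Each $X_s$ has at most one line that is not simple.

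(ii) Every ghost has a simple line $x\in X_s$, for some $s$, such that $X_s$ contains another simple line $x'$ that belongs to no ghost.
\end{lem}

\begin{proof}
Say that a line is \textit{over} a subfield $\mathbb F\supset\mathbb K$ of $\Re$ if its unit vectors have coordinates in $\mathbb F$. If a rotation maps one line over $\mathbb F$ to a line over $\mathbb F$, it lies on a curve defined over $\mathbb F$, and adjoining its entries raises the degree by at most one. If it does so for two distinct lines, its entries belong to $\mathbb F$, as the images of two vectors and of their cross product determine it.

For a placement $Z=QS$, call $s$ a \textit{carrier} if $X_s$ meets $Z$, and give it the weight $\min\{2,|X_s\cap Z|\}$. Once the entries of $Q$ have been adjoined, adjoining $\Gamma(s)$ for a carrier of weight $w$ raises the degree by at most $2-w$.

(i) Take $Z=X_s$, and any $r$ carriers other than $s$, of total weight $w$. By (L2), $2(r+1)\leq3+2r-w$, and so $w\leq1$.

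(ii) Let $Z=QS$ be a ghost. For any $r$ carriers of total weight $w$, (L2) gives $2r\leq3+2r-w$, and so $w\leq3$. The carriers cover the $p\geq3$ lines of $Z$, and none covers all of them. Thus either $p=3$ and three carriers hold one line each, or two carriers hold $p-1$ lines and the remaining line, respectively. In both cases the total weight is three, every line of $Z$ is simple, and there is a carrier $s$ with $X_s\cap Z=\{x\}$.

We claim that no ghost meets $X_s\setminus\{x\}$. By (i), this set contains a simple line, so the claim completes the proof. Suppose that a ghost $Z'=Q'S'$ meets it. Let $\mathcal N$ and $\mathcal N'$ be the sets of carriers of $Z$ and $Z'$, both of which contain $s$. Let $r=|\mathcal N|$ and $r'=|\mathcal N'\setminus\mathcal N|$.

First, we show that $\mathcal N'=\mathcal N$. The entries of $Q$ and of $\Gamma(\mathcal N)$ have degree at most $3+2r-3=2r$. Suppose that only one line of $Z'$ is held by $\mathcal N$. Then $Q'$ adds at most one to the degree. The $r'$ new carriers have total weight two, and add at most $2r'-2$. The total is less than $2(r+r')$, contradicting (L2). Hence at least two lines of $Z'$ are held by $\mathcal N$. Then $Q'$ adds nothing, each new carrier adds at most one, and (L2) forces $r'=0$. This argument used only that the two ghosts share a carrier, so by symmetry $\mathcal N'=\mathcal N$.

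Next, let $\mathbb F$ be generated over $\mathbb K$ by the entries of $Q$ and of $\Gamma(\mathcal N\setminus\{s\})$. Its degree is at most $3+2(r-1)-2=2r-1$, and $x$ is over $\mathbb F$. There are two cases.

If $Z'\cap X_s$ is a single line $y$, then $y\neq x$. The other $p-1\geq2$ lines of $Z'$ are over $\mathbb F$. Thus $Q'$ has entries in $\mathbb F$, and $y$ is over $\mathbb F$. Also, $\Gamma(s)^\T y\in\Cat$.

Otherwise $Z'\cap X_s$ has $p-1\geq2$ lines, so that $\Gamma(s)^\T Q'$ has entries in $\mathbb K$. Let $y$ be the remaining line of $Z'$. It is held by another carrier, so it is over $\mathbb F$, and $y\neq x$ since $y\notin X_s$. Also, $\Gamma(s)^\T y=(\Gamma(s)^\T Q')Q'^\T y$ is over $\mathbb K$.

In both cases, $\Gamma(s)^\T$ maps the distinct lines $x$ and $y$ over $\mathbb F$ to lines over $\mathbb F$, and so its entries belong to $\mathbb F$. Then $\Gamma(\mathcal N)$ has degree at most $2r-1$, contradicting (L2).
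\end{proof}

\paragraph{Grooves}

For each track, choose a field that equals the squared distance to the track near it, and is positive off the track. Let $b$ be the product of these fields, and let $B=\Psi^S_b$. The zeros of $B$ are the loops with $S_a=S$, and the rotations $Q$ for which $QS$ is a ghost. By Lemma~\ref{lem:ghost}(i), the loops of one view are embedded and disjoint.

Suppose that $\Gamma(s)v$ is simple. The second variation of $b(\Gamma(s)\exp(\hat z)v)$ at $z=0$ vanishes only if $z\times v$ is parallel to $u(s)\times v$, that is, only if $z\in\mathrm{span}\{u(s),v\}$. Since $X_s$ has two simple lines, (L1) shows that the kernel of the Hessian of $B$ at $\Gamma(s)$ is exactly $\Re u(s)$.

Introduce coordinates $Q=\Gamma(s)\exp(\hat z)$, with $z\perp u(s)$, on thin disjoint tubes around the loops of $S$. For some constants $c,C>0$, on these tubes,
\begin{gather}
c\|z\|^2\leq B\leq C\|z\|^2,\qquad\|\nabla B\|\geq c\|z\|,\label{eq:mb1}\\
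|\nabla s\cdot\nabla B|\leq C\|z\|^2,\qquad\|\nabla s\|\leq2.\label{eq:mb2}
\end{gather}
For \refeqn{mb2}, note that on a loop $\nabla B=0$, and $\nabla s=u(s)$ is in the kernel of the Hessian. Hence $\nabla s\cdot\nabla B$ vanishes there together with its differential. By \refeqn{mb1} the tubes contain no ghost. The set of ghosts is therefore compact, and so is the union of their lines.

\paragraph{Heights}

Let $H=1+\max\Psi_\Ra^S$ and $\Lambda=\max\|\nabla\Psi^S_\Ra\|$, over all rotations and views. Choose $s_a^*<\ell_a/2$ greater than both $|s_a|$ and $\ell_a/2-\eps$. Let $h$ be a smooth even function on $N_a$ with $h(\ell_a/2)>H+1$ and
\begin{align}
h(s)&=2+s^2/2&&\text{if }|s|\leq s_a^*,\label{eq:h1}\\
h'(s)&\geq s&&\text{if }s\geq0,\ h(s)\leq H+1,\label{eq:h2}\\
|h'(s)|&\geq2\Lambda+1&&\text{if }8\leq h(s)\leq H+1.\label{eq:h3}
\end{align}
Since $h(s_a^*)<8$, it suffices to let $h$ rise steeply after $s_a^*$, and level off above $H+1$.

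We claim that there is a field $g$ such that
\begin{align}
\sum_{y\in X_s}g(y)=h(s),\qquad\sum_{y\in Z}g(y)>H+1,\label{eq:g}
\end{align}
for every $s\in N$ and every ghost $Z$. A small neighborhood of a simple line $x\in X_s$ meets the tracks in a single short arc. Given a smooth function $\chi$ supported close enough to $s$, we can extend it from this arc to a field $g_{x,\chi}$ supported in that neighborhood, which is nonnegative if $\chi$ is. The sum of $g_{x,\chi}$ over $X_{s'}$ equals $\chi(s')$ for every $s'\in N$. A partition of unity on $N$ thus gives a field $g_0$ satisfying the equality in \refeqn{g}.

For a ghost $Z$, take $s,x,x'$ from Lemma~\ref{lem:ghost}(ii), and let
\begin{align*}
g_Z=g_{x,\chi}-g_{x',\chi},\qquad\chi\geq0,\quad\chi(s)=1.
\end{align*}
The support of the second term is chosen to miss the compact union of all ghosts. Then $g_Z$ sums to zero over every $X_{s'}$. Its sum is nonnegative over every ghost, and positive over the ghosts near $Z$. By compactness, a finite sum of such fields has a positive sum over every ghost. Adding a large multiple of it to $g_0$ gives \refeqn{g}.

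\begin{lem}\label{lem:exp}
For every $\eta>0$ there is a polynomial field $f_\Rb$ with $|\Psi^{S_a}_\Rb(\Gamma(s))-h(s)|\leq\eta$ on each $N_a$, and with the following property. Any $Q$ with $\Psi_\Rb^S(Q)\leq H$ lies in the tube of a loop of $S$, and satisfies
\begin{gather}
\|z\|\leq\eta,\qquad h(s)\leq\Psi_\Rb+\eta,\label{eq:e1}\\
\Psi_\Rb-h(s)\leq\eta(1+\|\nabla\Psi_\Rb\|^2),\label{eq:e2}\\
|\nabla s\cdot\nabla\Psi_\Rb-h'(s)|\leq\eta(1+\|\nabla\Psi_\Rb\|^2).\label{eq:e3}
\end{gather}
\end{lem}

\begin{proof}
Consider the field $g+Lb$, whose sum is $\Psi=G+LB$ with $G=\Psi^S_g$. By \refeqn{g}, $\Psi>H+1$ on a fixed neighborhood of the ghosts, for all $L\geq0$. Outside this neighborhood and any neighborhood of the loops, $B$ has a positive lower bound. Hence the set $\{\Psi\leq H+1\}$ lies in arbitrarily thin tubes when $L$ is large. In the tubes, $\Psi\geq G\geq h(s)-C\|z\|$.

From \refeqn{mb1}, $\|\nabla\Psi\|\geq cL\|z\|-C$, and therefore
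\begin{align*}
\|z\|+L\|z\|^2\leq C(1+\|\nabla\Psi\|^2)/L,
\end{align*}
where the constants do not depend on $L$. On a loop, $G=h$ and $\nabla s\cdot\nabla G=h'$. By \refeqn{mb1} and \refeqn{mb2}, both $|\Psi-h|$ and $|\nabla s\cdot\nabla\Psi-h'|$ are at most $C(\|z\|+L\|z\|^2)$. For large $L$, all of the claims thus hold on $\{\Psi\leq H+1\}$ with $\eta/2$ in place of $\eta$. Let $f_\Rb$ be a sufficiently $C^1$-close polynomial approximation of $g+Lb$.
\end{proof}

\paragraph{Synergy}

Choose $\eta$ such that
\begin{align}
\eta(1+H+\Lambda^2)\leq\eps,\label{eq:eta}
\end{align}
and such that, for each loop, \refeqn{half} persists within the distance $2\eta$ of $\Gamma(0)$. At an undesired pair $(P'_a,S_a)$ of the nominal mode, $\Psi_\Ra>10$ and $\Psi_\Rb\leq h(s_a)+\eta<9$, as required by (S2).

Suppose that a critical point $Q$ of $\Psi_\Rb$ satisfies $\Psi_\Rb\leq\Psi_\Ra+1$. Then Lemma~\ref{lem:exp} applies, and \refeqn{h2} and \refeqn{e3} give $|s|\leq|h'(s)|\leq\eta$. Hence $Q$ is within $2\eta$ of $\Gamma(0)$, and $\Psi_\Ra<1/2$. But $\Psi_\Rb\geq2-\eta>3/2$ by \refeqn{e1}, which is a contradiction. This proves (S2), and (S1) holds as $f_\Ra$ is admissible.

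\subsection{Proof for Proposition \ref{prop:stab}}

\paragraph{Lyapunov Function}

There are finitely many views. By (S1), (S2), \refeqn{pos} and compactness, there are $c,C,\delta_0>0$ such that, for all views and modes,
\begin{gather}
\theta^2\leq C\Psi^S_\m,\qquad\Psi^{S'}_\m\leq C\Psi^S_\m,\label{eq:comp}\\
\|\nabla\Psi^S_\m\|^2\geq c\Psi^S_\m\quad\text{if }\Psi^S_\m\leq\Psi^S_{\m'}+1+\delta_0.\label{eq:pl}
\end{gather}
Below, $C$ may change from line to line. During flows, \refeqn{err} holds with $k=k_\m$, and it gives $\dot V=-k_\m\|\nabla\Psi_\m\|^2$.

We use a cross term as in~\cite{Berkane17}, saturated so that the constants do not depend on the bias error. Let
\begin{gather*}
\psi=\tfrac12(Q-Q^\T)^\vee,\qquad\zeta=\frac{\xi}{1+\|\xi\|^2},\qquad q=\sqrt{\zeta\cdot\xi}.
\end{gather*}
Then $\|\psi\|\leq\theta$ and $\|\zeta\|\leq q\leq1$. We have $\dot\psi=E(\xi-k_\m\nabla\Psi_\m)$, where $E=\frac12(\tr[Q]I-Q^\T)$ satisfies $\|E-I\|\leq C\theta$. The Jacobian of $\xi\mapsto\zeta$ has norm at most one, and so $\|\dot\zeta\|\leq B_\Omega q+k_\gamma\|\nabla\Psi_\m\|$. As $\theta\leq C\|\nabla\Psi_\m\|$ during flows,
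\begin{align*}
\tfrac{d}{dt}(\psi\cdot\zeta)&\geq q^2-Cq\|\nabla\Psi_\m\|-C\|\nabla\Psi_\m\|^2\\
&\geq\tfrac12q^2-C\|\nabla\Psi_\m\|^2.
\end{align*}
Let $W=V-\mu\,\psi\cdot\zeta$. For small $\mu>0$, we have $V/2\leq W\leq2V$, and \refeqn{pl} yields $\dot W\leq-(\Psi_\m+q^2)/C$. Since $V/(1+V)\leq C(\Psi_\m+q^2)$, there is $\alpha>0$ such that $\dot W\leq-2\alpha W/(1+W)$. Therefore $U=We^W$ satisfies
\begin{align*}
\dot U\leq-2\alpha U.
\end{align*}

\paragraph{Stability}

A mode jump decreases $W$ by at least one. Thus it requires $U\geq1$, and it gives $U^+\leq e^{-1}U$. At a change of view, $W^+\leq CW$ by \refeqn{comp}, and $W^+\leq W+C$ since the error functions are bounded. Hence $U^+\leq e^{b_0}U$ for a constant $b_0>0$. Let $\tau_*=b_0/\alpha$. By \refeqn{adt}, at time $t$ and after $j$ mode jumps,
\begin{align*}
U\leq e^{b_0N_0}e^{-\alpha t-j}U(0).
\end{align*}
This bounds the number of jumps, and it implies \refeqn{bound}. The errors are bounded, and every state can either flow or jump, so maximal solutions exist for all time.

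\paragraph{Noise and Scaling}

Errors of size $\nu$ change the computed error functions, and the right-hand sides of \refeqn{err}, by at most $C\nu$. For small $\nu$, flows remain within the set in \refeqn{pl}, and mode jumps still decrease $W$. The gradient of $W$ in $(Q,\xi)$ is bounded by $C\sqrt W$, so $\dot W$ increases by at most $C\nu\sqrt W$. As long as $U\leq\bar U$, this gives $\frac{d}{dt}\sqrt U\leq-\alpha\sqrt U+\bar C\nu$, where $\bar C$ depends on $\bar U$. By \refeqn{adt},
\begin{align*}
\sqrt{U(t)}\leq e^{b_0N_0/2}\big(e^{-\alpha t/2}\sqrt{U(0)}+2\bar C\nu/\alpha\big).
\end{align*}
Choose $\bar U>e^{b_0N_0}(\sqrt{U(0)}+1)^2$ for all of the initial states considered, and then $\nu_*\leq\alpha/(2\bar C)$. The bound $\bar U$ is never reached, and (ii) follows.

For the scaled gains, the variables $\sigma t$ and $\xi/\sigma$ restore \refeqn{err} with the original gains, and with $\omega/\sigma$ in place of $\omega$. This proves the last claim.

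\subsection{Proof for Proposition \ref{prop:fast}}

Use the fields of Appendix A with $\eps=\min\{0.1,\eps_0/12\}$, and let $\lambda=k_\Rb$. Here $\xi=0$, and \refeqn{pl} gives $\dot\Psi_\m\leq-ck_\m\Psi_\m$ during flows. Let $\varrho=\pi\log H/(c\eps)$. If the solution starts with a jump from $\Rb$ to $\Ra$, we consider it after that jump.

\paragraph{First Nominal Phase}

If the solution stays in the mode $\Ra$, it converges to $I$. By Lemma~\ref{lem:short}, $\theta\leq\eps$ throughout, and \refeqn{shadow} holds for any $u$.

Otherwise, let $t_1\geq0$ be the first time in the mode $\Rb$. By \refeqn{pos}, a jump from $\Ra$ requires $\Psi_\Ra>2$. Thus $t_1\leq\log H/(ck_\Ra)$, and so $\pi\lambda t_1\leq\eps$. By Lemma~\ref{lem:short}, $Q$ moves by at most $\eps$ on $[0,t_1]$.

\paragraph{Expelling Phase}

The solution next flows in the mode $\Rb$ on an interval $[t_1,t_2]$ of positive length, which is finite by \refeqn{pos}. There $\Psi_\Rb\leq H$, so Lemma~\ref{lem:exp} applies. The solution stays in the tube of one loop $N_a$, with $h(s)\leq H+1$ and hence $|s|<\ell_a/2$. By \refeqn{close} and \refeqn{e1},
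\begin{align}
d(Q,\exp(s\hat u_a))\leq2\eps,\qquad\big|\theta(Q)-|s|\big|\leq3\eps.\label{eq:ths}
\end{align}
By \refeqn{e3},
\begin{align*}
\dot s=-\lambda h'(s)+\Delta,\qquad|\Delta|\leq\eta(\lambda-\dot\Psi_\Rb).
\end{align*}
Let $s_0$ be the point of $[-s_a^*,s_a^*]$ nearest to $s(t_1)$, and let $\bar s=e^{-\lambda(t-t_1)}s_0$. By \refeqn{h1} and \refeqn{h2}, $h'(s)-s$ either vanishes or has the sign of $s-\bar s$. Therefore, almost everywhere,
\begin{align*}
\tfrac{d}{dt}|s-\bar s|\leq-\lambda|s-\bar s|+|\Delta|.
\end{align*}
As $|s(t_1)-s_0|\leq\eps$, and $\Psi_\Rb$ decreases by at most $H$, integration gives $|s-\bar s|\leq\eps+\eta(1+H)\leq2\eps$. Hence
\begin{align}
|s(t)-e^{-\lambda(t-t_1)}s(t_1)|\leq3\eps.\label{eq:s}
\end{align}
Take $u=\pm u_a$, with the sign of $s(t_1)$. From the first phase and \refeqn{ths}, $|s(t_1)|$ differs from $\theta_0$ by at most $4\eps$. Replacing $t-t_1$ by $t$ costs at most $\pi\lambda t_1\leq\eps$. With \refeqn{ths} and \refeqn{s}, the distance in \refeqn{shadow} is at most $10\eps$ on $[t_1,t_2]$. It is at most $12\eps$ on $[0,t_1]$, where each of the two curves moves by at most $\eps$.

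\paragraph{Last Nominal Phase}

The difference $\Psi_\Rb-\Psi_\Ra$ is at most one on $[t_1,t_2]$, and it equals one at $t_2$. Its left derivative at $t_2$ is thus nonnegative, which means $\|\nabla\Psi_\Rb\|^2\leq\nabla\Psi_\Ra\cdot\nabla\Psi_\Rb$. Hence $\|\nabla\Psi_\Rb\|\leq\Lambda$ at $t_2$. By \refeqn{e2}--\refeqn{eta},
\begin{align*}
|h'(s)|\leq2\Lambda+\eps,\qquad\Psi_\Rb\leq h(s)+\eps.
\end{align*}
Then \refeqn{h3} gives $h(s)<8$, so $\Psi_\Ra<8$, and $\theta<\eps$ by \refeqn{ten}. From \refeqn{ths}, $|s|\leq4\eps$, and therefore
\begin{align*}
\Psi_\Ra=\Psi_\Rb-1\leq1+8\eps^2+\eps<2.
\end{align*}
Since $\Psi_\Ra$ decreases afterwards, no further jump occurs, and $\theta<\eps$ for all $t\geq t_2$. The angle of the comparison curve is at most $11\eps$ at $t_2$, and it decreases. The distance in \refeqn{shadow} is thus at most $12\eps\leq\eps_0$ at all times.

\end{document}
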